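# WHEN COUNTING IS ENOUGH: A SHORT PROOF OF SAMPLE-OPTIMAL SELECTION UNDER INTERVAL-VALUED RESPONSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a language model answers with a range, candidates can be ranked by expected midpoint, with ties settled by expected radius. Anonymous (2027) introduced two algorithms for this task, F-IRIS and A-IRIS, and proved that both are sample optimal and consistent. We derive all four guarantees, under the original hypotheses and constants, from one counting argument. Any alternative that pushes the target out of the candidate set must exceed the best midpoint mean by the smallest confidence width the budget allows. Midpoint-optimal alternatives overshoot by that much too rarely to matter. This observation removes all stopping times from the analysis, and it also improves the lower bound on the probability of correct selection.

## 1 INTRODUCTION

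Large language models (LLMs) can screen many candidate designs through repeated queries, and their numerical answers often come as intervals. Anonymous (2027) formulate the resulting selection problem and propose Interval-Response Interlaced Selection (IRIS). The procedure mixes two kinds of epochs. A midpoint epoch samples the empirical midpoint leader. A radius epoch samples, and votes for, the narrowest member of a candidate set. Their main result is that a budget linear in the number $K$ of alternatives gives a nonvanishing probability of correct selection (PCS), which larger constants bring arbitrarily close to one.

The difficulty is that an overestimated alternative can block the target from the candidate set without being sampled itself. With adaptive tolerances, even midpoint epochs may miss the blocker and go to midpoint-optimal alternatives. The original proof, the only one we know, uses six lemmas. It treats F-IRIS through last-exit times. For A-IRIS it introduces first-passage times across a random boundary, compares the sample sizes of leader and blocker, and estimates the expected maximum of all the passage times.

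We do not wait for the blocker to be corrected. Let $w(n)$ be the confidence width after $n$ observations, $B_K$ the budget, and $\mu_*$ the best midpoint mean. As long as the target's upper bound is at least $\mu_*$, every blocker has empirical midpoint above the deterministic level
$$\mu_*+w(B_K).$$
Hence *some* alternative above this level is sampled by the next midpoint epoch. For a midpoint-optimal alternative, the expected number of sample sizes at which it exceeds the level is $O(w(B_K)^{-2})=o(K)$. It remains only to count the samples of inferior alternatives.

This paper makes three contributions.

- We prove the guarantees for both algorithms from one pathwise count and one moment calculation. No stopping time, random boundary, comparison of leader and blocker sample sizes, or conditioning is needed.
- We require a time-uniform midpoint bound only for the target, and only from below. The original proof requires two-sided bounds for every midpoint-optimal alternative.
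- We obtain stronger conclusions from the same hypotheses: the budget-dependent factor in the original PCS bounds disappears.

## 2 RELATED WORK

**Selection with interval responses.** The model, the algorithms, and the hypotheses of Theorems 1–4 are due to Anonymous (2027), whose theorem numbering we keep. From their proof we retain the radius event, the majority criterion, and the idea of charging an incorrect vote to a nearby sample. The new step is to charge against the level $\mu_*+w(B_K)$. For A-IRIS this gives a lower-order term of size $O(K/\log K)$ where theirs is $O(\log K)$, a difference that affects none of the theorems.

**Large-scale ranking and selection.** Li et al. (2025a) prove sample optimality of scalar greedy selection by applying a law of large numbers to boundary-crossing times. Li et al. (2025b) extend that approach to upper confidence bound (UCB) rules with a general bonus function. We follow these works in averaging over inferior alternatives and in treating the width as a parameter.

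**Bandit analysis.** Bounding an arm's pulls by a sum of indicators over its sample sizes is standard for UCB rules (Auer et al., 2002; Lattimore & Szepesvári, 2020, Chapter 8). Jamieson et al. (2014) combine a good event for the best arm with concentration across the other arms. Bubeck et al. (2011) analyze the recommendation of the most played arm. We borrow these ideas but invoke no result from the papers above.

## 3 PROBLEM FORMULATION

Alternative $k\in\{1,\dots,K\}$ has an infinite sequence of midpoint–radius pairs $(X^m_{k,\ell},X^r_{k,\ell})_{\ell\ge1}$, revealed one at a time as it is sampled. The means are $\mu^m_k$ and $\mu^r_k$, and the averages of the first $n$ observations are $\bar X^m_k(n)$ and $\bar X^r_k(n)$. The midpoint-optimal set is $G_m=\{1,\dots,K_1\}$, the other alternatives are *inferior*, and the target is alternative 1. A procedure with budget $B_K=\lfloor cK\rfloor$ and output $\widehat k$ has $\mathrm{PCS}_K:=\Pr(\widehat k=1)$.

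**Assumption 1 (Gaps).** The quantities $K_1$, $\mu_*$, and $\gamma_1,\gamma_2>0$ do not vary with $K$, and
$$\mu^m_k=\mu_*\ \ (k\le K_1),\qquad \mu^m_k\le\mu_*-\gamma_1\ \ (k>K_1),\qquad \mu^r_j\ge\mu^r_1+\gamma_2\ \ (2\le j\le K_1).$$

**Assumption 2 (Independence).** Each sequence of pairs is i.i.d., and the $K$ sequences are mutually independent. The laws of those in $G_m$ are the same for all $K$.

**Assumption 3 (Tails).** Members of $G_m$ have nonnegative, integrable radii. There is a known $\sigma>0$ with $\mathbb E\,e^{u(X^m_{k,1}-\mu^m_k)}\le e^{u^2\sigma^2/2}$ for all $u\in\mathbb R$, $k$, and $K$.

By the Chernoff bound, for either sign and every real $x$,
$$\Pr\big(\pm(\bar X^m_k(n)-\mu^m_k)\ge x\big)\le e^{-nx_+^2/(2\sigma^2)},\qquad x_+:=\max\{x,0\}.\tag{1}$$

Fix $\delta_1\in(0,\gamma_2)$ and define
$$A_r(n):=\Big\{\sup_{\ell\ge n}\bar X^r_1(\ell)\le\mu^r_1+\delta_1<\min_{2\le j\le K_1}\inf_{\ell\ge n}\bar X^r_j(\ell)\Big\},\qquad p_r(n):=\Pr(A_r(n)),$$
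where $A_r(n)$ is the sure event if $K_1=1$. These events increase with $n$, and $p_r(n)\uparrow1$ by the strong law of large numbers. Therefore
$$n_r(\eta):=\min\{n\ge1:p_r(n)\ge1-\eta\},\qquad \eta\in(0,1/2),$$
is finite. By Assumption 2 it does not depend on $K$.

**Definition 1 (Sample optimality and consistency).** A procedure is *sample optimal* if $\liminf_{K\to\infty}\mathrm{PCS}_K>0$ for some finite $c$. It is *consistent* if, for each $\alpha\in(0,1)$, finite parameters independent of $K$ make this limit inferior exceed $1-\alpha$.

## 4 FIXED-TOLERANCE IRIS

Both variants are instances of one procedure. Given a positive width function $w$, put
$$L_k(n):=\bar X^m_k(n)-w(n),\qquad U_k(n):=\bar X^m_k(n)+w(n).$$
When the current sample sizes are $n_1,\dots,n_K$, the candidate set is
$$\mathcal C:=\{k:U_k(n_k)\ge\max_iL_i(n_i)\}.$$

> **Algorithm 1: IRIS with width $w$**
>
> **Input:** $K$, $B_K$, an integer $n_e\ge1$, and $\lambda\in(0,1)$.
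>
> 1. Draw $n_e$ observations from every alternative, and set $T_K:=B_K-Kn_e$.
> 2. For $s=1,\dots,T_K$:
>    - If $\lfloor\lambda s\rfloor>\lfloor\lambda(s-1)\rfloor$ (a *midpoint epoch*), sample a maximizer of $\bar X^m_k(n_k)$.
>    - Otherwise (a *radius epoch*), sample a minimizer of $\bar X^r_k(n_k)$ over $\mathcal C$ and give it one vote.
> 3. Return an alternative $\widehat k$ with the most votes.

Ties may be broken by any rule. F-IRIS with tolerance $\epsilon\in(0,\gamma_1)$ is the case $w\equiv\epsilon/2$. Fix $0<\delta<\frac12\min\{\epsilon,\gamma_1-\epsilon\}$ and set
$$L_\lambda:=\lceil1/\lambda\rceil,\qquad q:=\frac{\delta^2}{2\sigma^2},\qquad a:=\frac{(\gamma_1-\epsilon-\delta)^2}{2\sigma^2},\qquad C_{\epsilon,\delta}(n_e):=\frac{e^{-an_e}}{(1-e^{-a})^2},$$
$$N_{\mathrm F}(\eta):=\max\Big\{\Big\lceil\frac1q\log\frac{2K_1}{\eta(1-e^{-q})}\Big\rceil,\ n_r(\eta)\Big\},\qquad \pi_{\mathrm F}:=p_r(n_e)-\frac{2K_1e^{-qn_e}}{1-e^{-q}}.$$

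**Theorem 1 (Sample optimality of F-IRIS).** *Let Assumptions 1–3 hold and let $\eta\in(0,1/2)$. If $n_e\ge N_{\mathrm F}(\eta)$ and $(1-\lambda)(c-n_e)>2L_\lambda C_{\epsilon,\delta}(n_e)$, then F-IRIS has*
$$\liminf_{K\to\infty}\mathrm{PCS}_K\ge\pi_{\mathrm F}\ge1-2\eta>0.$$

**Theorem 2 (Consistency of F-IRIS).** *Let Assumptions 1–3 hold and let $\alpha\in(0,1)$. The thresholds in*
$$n_e\ge N_{\mathrm F}(\alpha/3),\qquad c\ge n_e+\frac{6L_\lambda C_{\epsilon,\delta}(n_e)}{(1-\lambda)\alpha}$$
*are finite and independent of $K$. When both are met, F-IRIS has $\liminf_{K\to\infty}\mathrm{PCS}_K>1-\alpha$.*

The original bound in Theorem 1 is $\pi_{\mathrm F}$ multiplied by $1-2L_\lambda C_{\epsilon,\delta}(n_e)/[(1-\lambda)(c-n_e)]$. That factor lies in $(0,1)$, so our statement implies it. Appendix A contains the two lemmas, and Appendix B deduces the theorems.

## 5 ADAPTIVE-TOLERANCE IRIS

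A-IRIS needs no knowledge of $\gamma_1$. It is Algorithm 1 with
$$w(n)=\sigma\sqrt{2(\beta+2\log n)/n},\qquad\beta>0.$$
Fix $\delta_0\in(0,\gamma_1)$ and set $\Delta_m:=\gamma_1-\delta_0$, $a_m:=\Delta_m^2/(8\sigma^2)$, and $h:=32\sigma^2/\delta_0^2$. Define
$$n_{\mathrm{sep}}:=\min\{n\ge n_e:w(n)\le\Delta_m/2\},\qquad C_{\mathrm{ad}}(n_e):=n_{\mathrm{sep}}-n_e+\frac{e^{-a_mn_{\mathrm{sep}}}}{1-e^{-a_m}},$$
$$N_{\mathrm A}(\eta):=\max\Big\{\Big\lceil\frac{h\beta}2+h\log\max\{1,h\}\Big\rceil,\ 1+\Big\lceil\frac{2K_1e^{-\beta}}\eta\Big\rceil,\ n_r(\eta)\Big\}.$$

**Theorem 3 (Sample optimality of A-IRIS).** *Let Assumptions 1–3 hold and let $\eta\in(0,1/2)$. If $n_e\ge N_{\mathrm A}(\eta)$ and $(1-\lambda)(c-n_e)>2L_\lambda C_{\mathrm{ad}}(n_e)$, then A-IRIS has*
$$\liminf_{K\to\infty}\mathrm{PCS}_K\ge1-2\eta>0.$$

**Theorem 4 (Consistency of A-IRIS).** *Let Assumptions 1–3 hold and let $\alpha\in(0,1)$. The thresholds in*
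$$n_e\ge N_{\mathrm A}(\alpha/3),\qquad c\ge n_e+\frac{6L_\lambda C_{\mathrm{ad}}(n_e)}{(1-\lambda)\alpha}$$
*are finite and independent of $K$. When both are met, A-IRIS has $\liminf_{K\to\infty}\mathrm{PCS}_K>1-\alpha$.*

Appendix C deduces these theorems from the same two lemmas.

## AI USE STATEMENT

An AI model produced the argument and the text. The proofs have not been formally verified.

## A LEMMAS FOR BOTH ALGORITHMS

Let Assumptions 1–3 hold and let $c>n_e$. Suppose the positive width $w$ and a constant $\rho>0$ satisfy
$$w\text{ is nonincreasing on }n\ge n_e,\qquad nw(n)^2\to\infty,\qquad \rho+\lim_{n\to\infty}w(n)<\gamma_1.\tag{2}$$
We use one event, whose probability does not depend on $K$,
$$E:=A_r(n_e)\cap\{U_1(n)\ge\mu_*\text{ and }L_1(n)\ge\mu_*-\rho\text{ for all }n\ge n_e\},$$
and two counts, which are functions of the observation sequences alone:
$$Y:=\sum_{k\le K_1}\sum_{n\ge n_e}\mathbf 1\{\bar X^m_k(n)>\mu_*+w(B_K)\},\qquad Z:=\sum_{k>K_1}\sum_{n\ge n_e}\mathbf 1\{U_k(n)\ge\mu_*-\rho\}.$$

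**Lemma 1 (Counting incorrect votes).** *On $E\cap\{\widehat k\ne1\}$,*
$$(1-\lambda)T_K\le2L_\lambda(Y+Z+1).\tag{3}$$

*Proof.* Call an alternative *high* while its empirical midpoint exceeds $\mu_*+w(B_K)$. *Mark* an epoch if the alternative it chooses is inferior, or is high when chosen.

*At most $Y+Z$ epochs are marked.* A midpoint leader always lies in $\mathcal C$, so every chosen alternative $k$ satisfies $U_k(n_k)\ge L_1(n_1)\ge\mu_*-\rho$. At a marked epoch, the pair $(k,n_k)$ is therefore counted by $Z$ if $k>K_1$, and by $Y$ otherwise. No pair occurs twice, because sampling increases $n_k$.

*If epoch $s\le T_K-L_\lambda+1$ votes for some $k\ne1$, then one of the epochs $s,\dots,s+L_\lambda-1$ is marked.* If $k$ is inferior, epoch $s$ itself is marked. Otherwise, by $A_r(n_e)$, alternative 1 has a smaller empirical radius than $k$, so $1\notin\mathcal C$. Some $b$ then has $L_b(n_b)>U_1(n_1)\ge\mu_*$. Since $n_b\le B_K$,
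$$\bar X^m_b(n_b)>\mu_*+w(n_b)\ge\mu_*+w(B_K).$$
Thus $b$ is high, and it stays high until it is sampled. If it is sampled in the window, the first such epoch is marked. If not, the midpoint leader is high throughout the window. The window contains a midpoint epoch because $\lambda L_\lambda\ge1$, and that epoch is marked.

Each marked epoch lies in at most $L_\lambda$ windows. Allowing for the last $L_\lambda-1$ epochs, there are at most $L_\lambda(Y+Z+1)$ incorrect votes. The total number of votes is $T_K-\lfloor\lambda T_K\rfloor\ge(1-\lambda)T_K$, and $\widehat k\ne1$ requires at least half of them to be incorrect. □

**Lemma 2 (A linear budget suffices).** *Put $p_n:=\exp\{-n(\gamma_1-\rho-w(n))_+^2/(2\sigma^2)\}$ and $C:=\sum_{n\ge n_e}p_n$. If $(1-\lambda)(c-n_e)>2L_\lambda C$, then*
$$\liminf_{K\to\infty}\mathrm{PCS}_K\ge\Pr(E).$$

*Proof.* By (1), the inequality $\sum_{n\ge1}e^{-nx}\le1/x$ for $x>0$, and $B_Kw(B_K)^2\to\infty$,
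$$\mathbb EY\le\frac{2K_1\sigma^2}{w(B_K)^2}=o(K).$$
Again by (1), the $(k,n)$ indicator in $Z$ has mean at most $p_n$, which decays geometrically by (2). Independence across $k$, together with the Cauchy–Schwarz inequality for each fixed $k$, gives
$$\mathbb EZ\le CK,\qquad \operatorname{Var}Z\le K\sum_{n,n'\ge n_e}\sqrt{p_np_{n'}}=O(K).$$
By the Markov and Chebyshev inequalities, $\Pr(Y+Z+1\ge C'K)\to0$ for every $C'>C$. Since $T_K/K\to c-n_e$, the probability of (3) tends to zero. Lemma 1 now gives $\Pr(E\cap\{\widehat k\ne1\})\to0$. □

## B PROOFS FOR FIXED-TOLERANCE IRIS

*Proof of Theorem 1.* Take $w\equiv\epsilon/2$ and $\rho=\epsilon/2+\delta$. Then (2) holds, and $C=e^{-an_e}/(1-e^{-a})\le C_{\epsilon,\delta}(n_e)$. Since $\delta<\epsilon/2$, both midpoint conditions in $E$ follow from $\bar X^m_1(n)\ge\mu_*-\delta$. By (1) and a union bound,
$$\Pr(E)\ge p_r(n_e)-\sum_{n\ge n_e}e^{-qn}\ge\pi_{\mathrm F}\ge1-2\eta,$$
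where the last step uses $n_e\ge N_{\mathrm F}(\eta)$. Apply Lemma 2. □

*Proof of Theorem 2.* The thresholds are finite and independent of $K$ because $n_r(\alpha/3)$ is. As $6/\alpha>2$, Theorem 1 applies with $\eta=\alpha/3$ and gives the lower bound $1-2\alpha/3$. □

## C PROOFS FOR ADAPTIVE-TOLERANCE IRIS

*Proof of Theorem 3.* Take $\rho=\delta_0$. The second term of $N_{\mathrm A}(\eta)$ gives $n_e\ge2$ and $n_e>4e^{-\beta}$, so $\beta+2\log n_e>\log8>2$. Hence $(\beta+2\log x)/x$ has negative derivative for $x\ge n_e$, and $w$ decreases there. Also $nw(n)^2\to\infty$ and $w(n)\to0$, so (2) holds. Using $p_n\le1$ for $n<n_{\mathrm{sep}}$ and $p_n\le e^{-a_mn}$ for $n\ge n_{\mathrm{sep}}$ gives $C\le C_{\mathrm{ad}}(n_e)$.

For $n\ge n_e$, the first term of $N_{\mathrm A}(\eta)$ gives $h\beta/2+h\log h\le n$. Adding $h\log(n/h)\le n$ yields $h(\beta+2\log n)\le4n$, that is, $2w(n)\le\delta_0$. Both midpoint conditions in $E$ therefore follow from $\bar X^m_1(n)\ge\mu_*-w(n)$. By (1) and a union bound,
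$$\Pr(E)\ge p_r(n_e)-\sum_{n\ge n_e}\frac{e^{-\beta}}{n^2}\ge p_r(n_e)-\frac{e^{-\beta}}{n_e-1}\ge1-2\eta.$$
Apply Lemma 2. □

*Proof of Theorem 4.* Both $n_r(\alpha/3)$ and $n_{\mathrm{sep}}$ are finite and independent of $K$, and hence so are the thresholds. Theorem 3 applies with $\eta=\alpha/3$ and gives the lower bound $1-2\alpha/3$. □
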